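# One Fluctuating Price Suffices: Time-Varying Turnpikes for Energy Purchases in Nonconvex District Heating Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** District heating networks (DHNs) with controlled mass flows and switched producers lead to nonconvex optimal control problems, for which strict dissipativity, the usual route to a turnpike, may fail. We show that a single fluctuating price yields a turnpike for the quantity bought at that price. We consider contracting dynamics on a compact state space, with Lipschitz costs, an arbitrary control set and no hard state constraints. Prices are bounded and known to the optimizer. Suppose the data are stationary and the price of one time slot, conditioned on all other prices and data, has no atoms. Then, almost surely, the purchases have a unique time-varying turnpike. No convexity, smoothness, controllability or independence is needed. For nonstationary data, a uniform version of the price condition gives a time-averaged turnpike in the mean, and a tracking guarantee for multi-step model predictive control. On a horizon of $N$ slots, $o(N)$ slots are spent away from the turnpike. This order cannot be improved in our class of problems, and unpriced variables need not have a turnpike. For independent prices with densities of bounded variation, we also give an explicit bound that does not involve the state dimension.

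## I. Introduction

The operator of a district heating network (DHN) decides how much heat to inject, how to route the water and which units to run. Mass flows multiply temperatures in the energy balance, and units are switched on and off. The resulting optimal control problems (OCPs) are nonconvex [2]. They are also time-varying, because demands and prices change every hour.

A turnpike is a reference that long optimal solutions follow for most of the horizon, whatever their initial state [3], [4]. It explains why a finite planning horizon gives meaningful decisions, and it underlies the analysis of economic model predictive control (MPC). Rose, Gernandt, Faulwasser and Schiffer [1] study time-varying turnpikes for DHNs with constant mass flows. They describe the turnpike as a singular arc, relate it to strict dissipativity, and name varying mass flows and MPC as the next steps. The general time-varying theory also starts from strict dissipativity [5], [6], and a recent MPC design for multi-energy systems uses a precomputed periodic orbit [7]. Without convexity, a turnpike need not exist. Generic existence is known when the whole integrand may be perturbed [8], but this does not decide the question for a given network.

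Randomness is another source of uniqueness. Randomly forced Lagrangian systems on a torus have a unique global minimizer, and their value functions converge exponentially [9]–[11]. These results use forcing that is independent in time and rich enough to distinguish all states; see the embedding condition in [11, Thm. 1]. For spin systems in low dimension, a random field makes the *spatial average* of the observable it multiplies independent of the boundary conditions [12], [14]. Uniqueness at each site is known for monotone models such as [13]. For general two-dimensional systems it is conjectured in [14, Conj. 2.1].

A DHN fits neither the richly forced nor the monotone setting. Its operator chooses many heat inputs and mass flows, while the market prices one number per hour, the energy bought. The other variables may remember their initial values forever.

This paper shows that one price is enough for the purchases to have a turnpike. We treat contracting systems on a compact state space, with Lipschitz costs and no hard state constraints. There are three contributions.

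1. For stationary data, the purchases have a unique turnpike almost surely, provided each price is atomless given all other data (Theorem 1). All bi-infinite optimal trajectories then buy exactly the same amount in every slot. This is a one-dimensional, zero-temperature counterpart of the conjecture in [14].
2. For nonstationary data with uniformly atomless prices, every operation with small average regret is close to one purchase profile, on time average and in the mean (Theorem 2). This applies to multi-step MPC. For independent prices with densities of bounded variation, Theorem 3 gives an explicit bound.
3. Examples show that the price condition cannot be replaced by the existence of joint densities, that the state need not have a turnpike, and that the order $o(N)$ is optimal in our class.

Long products of random min-plus matrices are often analyzed by showing that they forget their boundary conditions [15]. With one price this is false. We show instead that any boundary information which survives has no effect on the derivative of the cost with respect to a price. The proof combines several classical ideas: ideals and random products in compact semigroups [16], [17], Aubry points from weak KAM theory [18], and concavity in the random field [12]. To our knowledge, the resulting rigidity statement, Proposition 1, is new.

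*Notation.* Intervals of slots, such as $[a,b)$, consist of integers. The length of a real interval, or the cardinality of an integer interval, is $|I|$. For a concave function $\phi$, the set of supergradients at $s$ is $\partial\phi(s)$. Inequalities between functions are pointwise.

## II. Preliminaries and Problem Statement

### A. Optimal control formulation for DHNs

We use the thermal model of [1], with the mass flows as additional controls. The temperature of component $i$ obeys

$$
\dot x_i=\sum_j q_{ji}(x_j-x_i)-\kappa_i x_i+(Bu+Ed)_i . \tag{1}
$$

Here $q_{ji}\ge0$ is the mass flow from $j$ to $i$, $\kappa_i>0$ is a loss coefficient, $u$ collects the heat inputs and $d$ the demands. The pair $(u,q)$ takes values in a compact set $\mathcal U$, which may encode mass balance, hydraulic limits, flow reversal and on/off decisions.

Time is divided into slots of unit length. In slot $k$ the running cost is

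$$
c_0(x,u,q,r)+p_k\,c_1(x,u,q,r), \tag{2}
$$

where $c_1$ is the purchased power and $p_k$ is a scalar price in a fixed bounded interval. The signal $r$ contains all further data, such as reference temperatures and other prices, and $(d,r)$ takes values in a compact set. The functions $c_0,c_1$ are continuous, and locally Lipschitz in $(x,r)$ uniformly in $(u,q)$.

Let $w_k$ and $\theta_k$ be the restrictions of $(u,q)$ and $(d,r)$ to slot $k$. The admissible slot controls form any nonempty set $\mathcal W$ of measurable $\mathcal U$-valued functions. Integration over one slot gives

$$
x_{k+1}=f(\theta_k,x_k,w_k),\qquad
\ell_k(x,w)=g(\theta_k,x,w)+p_k\,y(\theta_k,x,w). \tag{3}
$$

We call $y_k=y(\theta_k,x_k,w_k)$ the *purchase* in slot $k$. After an affine change of units and a corresponding change of $g$, prices and purchases lie in $[0,1]$. Only the following properties of (3) are used. Lemma 2 in the Appendix verifies them for (1)–(2).

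**Assumption 1.** The state space $X$ is compact metric, the data space $\Theta$ is Polish, and $\mathcal W$ is a nonempty set. The function $g$ is bounded, $y$ takes values in $[0,1]$, and $f$ takes values in $X$. All three are continuous in $\theta$, uniformly in $(x,w)$. As functions of $x$, the map $f$ is $\rho$-Lipschitz with $\rho<1$, and $g,y$ are $M$-Lipschitz. □

Fix positive constants $\Lambda\ge 3M/(1-\rho)$ and $C_0\ge2\Lambda\operatorname{diam}X$. A *terminal cost* is any $\Lambda$-Lipschitz function $h$ on $X$, for instance $h=0$. Given $a<b$ and $x_a\in X$, the problem is

$$
\text{minimize}\quad \sum_{k=a}^{b-1}\ell_k(x_k,w_k)+h(x_b)\quad\text{subject to (3) and } w_k\in\mathcal W. \tag{OCP}
$$

The *regret* of a trajectory is its cost minus the infimum in (OCP). A trajectory is *$\beta$-optimal* if its regret is at most $\beta$ for its own initial state and some terminal cost. It is *optimal* if this holds with $\beta=0$.

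### B. Prices and turnpikes

As in [1], the optimizer knows the data on its horizon. Probability serves only to say which price sequences are typical. Let $(\theta_k,p_k)_{k\in\mathbb Z}$ be a random sequence, and let $\mathcal F_k$ be generated by all $\theta_j$ and by the prices $p_j$ with $j\ne k$.

**Assumption 2.** One of the following holds.

- **(S)** The sequence is stationary, and the conditional law of $p_0$ given $\mathcal F_0$ is almost surely atomless.
- **(U)** There is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that $\mathbb P(p_k\in I\mid\mathcal F_k)\le\omega(|I|)$ almost surely for every $k$ and every real interval $I$. □

For example, let $p_k=\hat p_k+\sigma\xi_k$, where the $\xi_k$ are i.i.d., bounded, atomless and independent of $(\theta,\hat p)$. Then (U) holds for every $\sigma>0$, whatever the demands and the base price $\hat p$. If $(\theta,\hat p)$ is stationary, (S) holds too. Periodic data become stationary when their phase is drawn uniformly, and almost sure statements then hold for each phase.

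**Definition 1 (Purchase turnpike).** A sequence $(\bar y_k)_{k\in\mathbb Z}$ is a *purchase turnpike* if, for every $k$ and $\varepsilon>0$, there are $n\in\mathbb N$ and $\beta>0$ with the following property. Every $\beta$-optimal trajectory on an interval containing $[k-n,k+n]$ satisfies $|y_k-\bar y_k|\le\varepsilon$. □

There is at most one purchase turnpike, because $\beta$-optimal trajectories always exist for $\beta>0$. Unlike [1, Def. 3], this definition concerns one output, and $n$ may depend on $k$. Section IV shows that neither a state turnpike nor the horizon-independent bound of [1] can be obtained under our assumptions.

### C. Recap – Min-plus form of dynamic programming

Let $\mathbb S$ be the set of *kernels* $K:X\times X\to\mathbb R$ that are $\Lambda$-Lipschitz in each argument. We equip it with the supremum distance and the product

$$
(KK')(x,z)=\min_{x'\in X}\{K(x,x')+K'(x',z)\}.
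$$

The product is associative and has the identity $\Lambda\operatorname{dist}$. It is monotone and $1$-Lipschitz in each factor. Adding a constant to a factor adds it to the product.

Every kernel satisfies $\max K-\min K\le C_0$. By the Arzelà–Ascoli theorem, every sequence in $\mathbb S$ has a subsequence that converges after adding constants. In particular, the sets $K\mathbb S$, $\mathbb SK$ and $\mathbb SK\mathbb S$ are closed.

For a trial price $t\in[-1,2]$, define

$$
K_k[t](x,z)=\inf_{w\in\mathcal W}\big\{g(\theta_k,x,w)+t\,y(\theta_k,x,w)+\Lambda\operatorname{dist}(f(\theta_k,x,w),z)\big\}.
$$

This is a kernel, since $3M+\rho\Lambda\le\Lambda$. It is concave, nondecreasing and $1$-Lipschitz in $t$, and bounded by $\sup|g|+2+C_0$. Let $\mathbb D$ be the set of all families of kernels $K[\cdot]$ with these properties. It is a compact metric space, and $K_k[\cdot]\in\mathbb D$ depends continuously on $\theta_k$.

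Write $K_k=K_k[p_k]$, and set

$$
\begin{aligned}
G_{k,n}[t]&=K_{k-n}\cdots K_{k-1}\,K_k[t]\,K_{k+1}\cdots K_{k+n},\\
y_k^+(n)&=n\max\big(G_{k,n}[p_k]-G_{k,n}[p_k-\tfrac1n]\big),\\
y_k^-(n)&=n\min\big(G_{k,n}[p_k+\tfrac1n]-G_{k,n}[p_k]\big),\\
\Delta_k(n)&=y_k^+(n)-y_k^-(n).
\end{aligned}
$$

The extrema are taken over $X\times X$. These quantities are continuous functions of the pairs $(K_j[\cdot],p_j)$ with $|j-k|\le n$.

Let $V_j$ be the value functions of (OCP), with $V_b=h$. The *residuals* of a trajectory are

$$
\beta_j=\ell_j(x_j,w_j)+V_{j+1}(x_{j+1})-V_j(x_j)\ge0 .
$$

Their sum is its regret.

**Lemma 1 (Bounds on purchases).** Let Assumption 1 hold.

(i) The intervals $[y_k^-(n),y_k^+(n)]\subset[0,1]$ are nonempty and decrease with $n$.

(ii) Define

$$
\bar y_k=\lim_{n\to\infty}y_k^+(n). \tag{4}
$$

Every trajectory on an interval containing $[k-n,k+n]$ satisfies

$$
|y_k-\bar y_k|\le\Delta_k(n)+n\sum_{|j-k|\le n}\beta_j . \tag{5}
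$$

(iii) On each subinterval, the sum of the stage costs of an optimal trajectory exceeds that of any other trajectory, from any state, by at most $C_0$. □

*Proof.* The function $G_{k,n}[t](x,z)$ is concave, nondecreasing and $1$-Lipschitz in $t$. An inequality $G\le G'+c$ is preserved when both sides are multiplied by the same kernels. Shortening the step decreases a left difference quotient of a concave function and increases a right one. These facts give (i).

By backward induction, $V_j$ is $\Lambda$-Lipschitz and $V_j(x)=\min_z\{K_j(x,z)+V_{j+1}(z)\}$. For a subinterval $[a',b')$, put $K=K_{a'}\cdots K_{b'-1}$. Then

$$
K(x_{a'},x_{b'})\le\sum_{j=a'}^{b'-1}\ell_j(x_j,w_j)\le K(x_{a'},x_{b'})+\sum_{j=a'}^{b'-1}\beta_j . \tag{6}
$$

The first inequality follows from the definition of $K_j$. The second follows from $V_{a'}(x_{a'})\le K(x_{a'},x_{b'})+V_{b'}(x_{b'})$. Since $\max K-\min K\le C_0$, we obtain (iii).

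The first inequality in (6) also holds with $p_k$ replaced by $t$. Hence, at the point $(x_{k-n},x_{k+n+1})$,

$$
G_{k,n}[t]\le G_{k,n}[p_k]+(t-p_k)y_k+\sum_{|j-k|\le n}\beta_j .
$$

Taking $t=p_k\pm1/n$ shows that $y_k$ lies within $n\sum_{|j-k|\le n}\beta_j$ of the interval in (i). That interval contains $\bar y_k$, which proves (ii). ∎

## III. Main Results

By Lemma 1, the task is to show that $\Delta_k(n)$ tends to zero. We begin with a deterministic statement. If the outer factors of a product can be recovered from the product by further multiplication, then its price derivative does not depend on the boundary states, except at countably many prices.

**Proposition 1 (Rigidity).** Let $K[\cdot]\in\mathbb D$ and $L,R\in\mathbb S$. Put $G_t=L\,K[t]\,R$ and

$$
\mathcal T=\{s\in[0,1]:\ L,R\in\mathbb S\,G_s\,\mathbb S\}.
$$

For all but countably many $s\in\mathcal T$, there is a number $\alpha(s)$ such that

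$$
\frac{G_t-G_s}{t-s}\longrightarrow\alpha(s)\quad\text{uniformly on }X\times X\text{ as }t\to s. \qquad\square
$$

*Proof.* Steps 1 and 2 construct a generalized inverse of $G_s$. Step 3 defines $\alpha(s)$, and Steps 4 and 5 identify it as the common derivative.

*Step 1: For $s\in\mathcal T$, we have $L\in G_s\mathbb S$ and $R\in\mathbb SG_s$.* This is the stability property of compact semigroups [16]; we include the argument.

Write $L=UG_sU'=ULW$, where $W=K[s]RU'$. Then $L=U^mLW^m$ for every $m$. Choose $m_1<m_2<\cdots$ such that $W^{m_j}$ converges after adding constants. We have

$$
LW^{m_{j+1}-m_j}=U^{m_j}LW^{m_{j+1}},\qquad L=U^{m_j}LW^{m_j}.
$$

Multiplication is $1$-Lipschitz, so $LW^{m_{j+1}-m_j}$ converges to $L$ after adding constants. These kernels belong to $G_s\mathbb S$, which is closed and invariant under adding constants. Thus $L\in G_s\mathbb S$. The argument for $R$ is symmetric.

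*Step 2: A generalized inverse.* For $s\in\mathcal T$, write $L=G_sU_s$ and $R=U_s'G_s$, and put $Y_s=U_sK[s]U_s'$. Then $G_sY_sG_s=G_s$. For every $t\in[-1,2]$, the kernel $G_t=LK[t]R$ lies in both $G_s\mathbb S$ and $\mathbb SG_s$. Therefore

$$
G_sY_sG_t=G_t=G_tY_sG_s. \tag{7}
$$

Set $P_{t,s}=G_tY_s$ and $\Pi_s=P_{s,s}$. From (7),

$$
\Pi_s\Pi_s=\Pi_s,\qquad \Pi_sP_{t,s}=P_{t,s}=P_{t,s}\Pi_s,\qquad P_{t,s}G_s=G_t. \tag{8}
$$

If also $t\in\mathcal T$, then (7), with $s$ and $t$ exchanged, gives $P_{s,t}P_{t,s}=\Pi_s$. By (8) and induction,

$$
P_{s,t}^{\,m}P_{t,s}^{\,m}=\Pi_s\qquad\text{for all }m\ge1. \tag{9}
$$

*Step 3: A monotone family of slopes.* Any two kernels satisfy

$$
\min P+\min P'\le\min(PP')\le\min P+\min P'+2C_0 . \tag{10}
$$

By superadditivity, the limit $\lambda(P)=\lim_m m^{-1}\min P^m$ exists. It satisfies $\lambda(P)\le P(a,a)$ for every $a\in X$.

For $s\in\mathcal T$, let $\phi_s(t)=\lambda(P_{t,s})$. Sums, minima and pointwise limits preserve concavity, so $\phi_s$ is concave on $[-1,2]$. Since $\Pi_s$ is idempotent, $\phi_s(s)=0$. For $s,t\in\mathcal T$, equations (9) and (10) give $\phi_s(t)+\phi_t(s)=0$.

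Let $s<t$ belong to $\mathcal T$, and take $\alpha\in\partial\phi_s(s)$ and $\alpha'\in\partial\phi_t(t)$. Then

$$
0=\phi_s(t)+\phi_t(s)\le(\alpha-\alpha')(t-s).
$$

The nonempty intervals $\partial\phi_s(s)$ are therefore ordered and have disjoint interiors. Removing a countable set from $\mathcal T$ leaves a set $\mathcal T'$ on which $\partial\phi_s(s)=\{\alpha(s)\}$. The function $\alpha$ is nonincreasing on $\mathcal T'$.

*Step 4: For $s\in\mathcal T'$ and all $t\in[-1,2]$,*

$$
G_t\le G_s+\alpha(s)(t-s). \tag{11}
$$

Write $\Pi=\Pi_s$ and fix $x,z\in X$. We first find $a\in X$ with

$$
\Pi(x,z)=\Pi(x,a)+\Pi(a,z),\qquad \Pi(a,a)=0. \tag{12}
$$

Since $\Pi=\Pi^{m+1}$, there are points $a_1,\dots,a_m$ such that

$$
\Pi(x,z)=\Pi(x,a_1)+\Pi(a_1,a_2)+\dots+\Pi(a_m,z).
$$

An idempotent kernel satisfies the triangle inequality. Hence, for $i<j$,

$$
\Pi(x,z)\le\Pi(x,a_i)+\Pi(a_i,z)\le\Pi(x,a_i)+\Pi(a_i,a_j)+\Pi(a_j,z)\le\Pi(x,z),
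$$

and equality holds throughout. Let $m\to\infty$. By compactness, we can choose $i<j$ so that $a_i$ and $a_j$ converge to the same point $a$ along a subsequence. This gives (12).

The concave function $t\mapsto P_{t,s}(a,a)$ lies above $\phi_s$, and both vanish at $t=s$. Each of its supergradients at $s$ is thus a supergradient of $\phi_s$, and so equals $\alpha(s)$. Hence $P_{t,s}(a,a)\le\alpha(s)(t-s)$. Using $P_{t,s}=\Pi P_{t,s}\Pi$ and (12), we obtain

$$
P_{t,s}(x,z)\le\Pi(x,a)+P_{t,s}(a,a)+\Pi(a,z)\le\Pi(x,z)+\alpha(s)(t-s).
$$

This holds for all $x,z$. Multiplying by $G_s$ on the right and using (8) proves (11).

*Step 5: Conclusion.* All but countably many $s\in\mathcal T'$ are accumulation points of $\mathcal T'$ from both sides and continuity points of the monotone function $\alpha$. Fix such an $s$. If $s<t\le t'$ and $t'\in\mathcal T'$, then concavity and (11), applied at $s$ and at $t'$, give

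$$
\alpha(t')\le\frac{G_{t'}-G_s}{t'-s}\le\frac{G_t-G_s}{t-s}\le\alpha(s).
$$

Letting $t'\downarrow s$ proves uniform convergence from the right. The argument from the left is symmetric. ∎

### A. Time-varying turnpikes for stationary data

Stationarity supplies the hypothesis of Proposition 1, and the absence of atoms removes its countable exceptional set.

**Proposition 2.** Let $(K_k[\cdot],p_k)_{k\in\mathbb Z}$ be any stationary sequence in $\mathbb D\times[0,1]$. Suppose that the conditional law of $p_0$, given all $K_j[\cdot]$ and all $p_j$ with $j\ne0$, is almost surely atomless. Then $\Delta_0(n)\to0$ almost surely. □

*Proof. Step 1: A consequence of stationarity.* For $Z,K\in\mathbb S$, let $\psi_Z(K)$ be the distance from $Z$ to $\mathbb SK\mathbb S$. This function takes values in $[0,C_0]$, is $1$-Lipschitz in $Z$ and in $K$, and does not change when a constant is added to $K$. Moreover, $\psi_Z(UKU')\ge\psi_Z(K)$ for all $U,U'\in\mathbb S$.

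Consequently, $\psi_Z(a,b):=\psi_Z(K_a\cdots K_{b-1})$ increases with the interval $[a,b)$. The limits $\psi_Z(a,\infty)$ are nonincreasing in $a$. By stationarity they all have the same expectation, so they are almost surely equal. The same holds for the limits $\psi_Z(-\infty,b)$. Both common values equal $\sup_{a<b}\psi_Z(a,b)$.

Put $L_n=K_{-n}\cdots K_{-1}$ and $R_n=K_1\cdots K_n$. We have shown that, on a Borel event $\Omega_0$ of probability one,

$$
\lim_n\psi_Z(L_n)=\lim_n\psi_Z(L_nK_0[p_0]R_n)=\lim_n\psi_Z(R_n) \tag{13}
$$

for all $Z$ in a countable dense subset of $\mathbb S$. By the Lipschitz bound, (13) then holds for all $Z$.

*Step 2: Only countably many prices are exceptional.* Fix all coordinates of the sequence except $p_0$. Choose a subsequence along which $L_n$ and $R_n$ converge, after adding constants, to kernels $L$ and $R$. This choice does not involve $p_0$. Let $G_t=LK_0[t]R$.

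If the value $p_0=s$ gives a point of $\Omega_0$, then (13) yields $\psi_Z(L)=\psi_Z(G_s)=\psi_Z(R)$ for all $Z$. Taking $Z=L$ and $Z=R$ shows that $L,R\in\mathbb SG_s\mathbb S$. Thus $s$ belongs to the set $\mathcal T$ of Proposition 1.

For $0<\tau\le1$ and $n\ge1/\tau$, concavity bounds $\Delta_0(n)$ by the corresponding expression with step $\tau$ in place of $1/n$. The added constants cancel in that expression. Passing to the limit along the subsequence gives

$$
\lim_n\Delta_0(n)\le\max\frac{G_s-G_{s-\tau}}{\tau}-\min\frac{G_{s+\tau}-G_s}{\tau}.
$$

By Proposition 1, the right side tends to zero as $\tau\to0$, except for countably many $s\in\mathcal T$.

Hence every section of the Borel event $\Omega_0\cap\{\lim_n\Delta_0(n)>0\}$ in the coordinate $p_0$ is countable. The conditional law of $p_0$ is atomless, so this event has probability zero. ∎

**Theorem 1 (One price yields a turnpike).** Let Assumption 1 and condition (S) hold. Then the following statements hold almost surely.

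(i) The sequence $\bar y$ in (4) is the unique purchase turnpike of (OCP).

(ii) Optimal trajectories on $[0,N)$ satisfy $\sum_{k=0}^{N-1}|y_k-\bar y_k|=o(N)$, uniformly over all initial states, terminal costs and optimal solutions.

(iii) Every trajectory on $\mathbb Z$ whose restrictions to finite intervals are optimal satisfies $y_k=\bar y_k$ for all $k$. □

*Proof.* The families $K_j[\cdot]$ are functions of $\theta_j$, and mixtures of atomless laws are atomless. So Proposition 2 applies, and almost surely $\Delta_k(n)\to0$ for every $k$. Statements (i) and (iii) follow from (5).

For any trajectory on $[0,N)$ with regret $\mathcal R$, summing (5) over $n\le k<N-n$ gives

$$
\sum_{k=0}^{N-1}|y_k-\bar y_k|\le 2n+\sum_{k=0}^{N-1}\Delta_k(n)+n(2n+1)\mathcal R. \tag{14}
$$

By Birkhoff's ergodic theorem, $N^{-1}\sum_{k=0}^{N-1}\Delta_k(n)$ converges almost surely to the conditional expectation of $\Delta_0(n)$ given the invariant $\sigma$-field. This limit decreases to zero as $n\to\infty$. Taking $\mathcal R=0$ in (14) proves (ii). ∎

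By (ii), for every $\varepsilon>0$, only $o(N)$ slots have $|y_k-\bar y_k|>\varepsilon$. Formula (4) identifies the turnpike as the limiting derivative of the optimal cost with respect to $p_k$. If several commodities are bought, the theorem applies to each one whose price satisfies (S), with the other prices included in $\theta_k$.

For networks operated in finitely many modes, the convergence of the purchases is exact.

**Corollary 1 (Exact turnpikes).** In the setting of Theorem 1, let $y$ take finitely many values. Almost surely, for each $k$ there is a finite $n_k$ such that $y_k=\bar y_k$ for every optimal trajectory on an interval containing $[k-n_k,k+n_k]$.

Suppose, in addition, that $y$ depends only on $w$ and is injective. Then there is a trajectory $(\bar x,\bar w)$ on $\mathbb Z$ such that these optimal trajectories satisfy $w_k=\bar w_k$. Moreover, $x_k\to\bar x_k$ uniformly over optimal trajectories as $a\to-\infty$ and $b\to\infty$. □

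*Proof.* The number $\bar y_k$ is a limit of values of $y$, so it is one of them. Choose $\varepsilon$ in Definition 1 smaller than the least gap between these values.

In the injective case, $\bar y_k$ determines $\bar w_k$. By contraction, $\bar w$ generates a unique state trajectory $\bar x$ on $\mathbb Z$. If $w$ and $\bar w$ agree on the $j$ slots before $k$, then $\operatorname{dist}(x_k,\bar x_k)\le\rho^j\operatorname{diam}X$. ∎

### B. Nonstationary data and predictive control

The next result plays the role of a strict dissipation inequality: a persistent deviation from $\bar y$ forces a regret proportional to the horizon. It covers all admissible trajectories.

**Theorem 2 (Deviation is bounded by regret).** Let Assumptions 1 and 2 hold, and define $\bar y$ by (4). For every $\varepsilon>0$, there are a constant $C_\varepsilon$ and random variables $Z_N\ge0$ with $\limsup_N\mathbb EZ_N/N\le\varepsilon$ such that

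$$
\sum_{k=0}^{N-1}|y_k-\bar y_k|\le Z_N+C_\varepsilon\mathcal R \tag{15}
$$

for every trajectory on $[0,N)$ and every terminal cost, where $\mathcal R$ is the regret. □

*Proof.* Inequality (14) holds for all data. It therefore suffices to show that

$$
\delta(n):=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\mathbb E\Delta_k(n)
$$

tends to zero. Under (S), this follows from Proposition 2 and bounded convergence.

Assume (U), and suppose that the nonincreasing sequence $\delta(n)$ stays above some $\varepsilon_0>0$. Choose $N_n\ge n$ such that the average above exceeds $\varepsilon_0$ for $N=N_n$. Let $\mu_n$ be the average, over $0\le k<N_n$, of the laws of the shifted sequences $(K_{k+j}[\cdot],p_{k+j})_{j\in\mathbb Z}$.

The space $(\mathbb D\times[0,1])^{\mathbb Z}$ is compact, so a subsequence of $\mu_n$ converges weakly to a law $\mu$. This law is stationary because $N_n\to\infty$. Since $\Delta_0(m)$ is continuous and nonincreasing in $m$,

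$$
\int\Delta_0(m)\,d\mu\ge\varepsilon_0\qquad\text{for every }m. \tag{16}
$$

Let $\varphi:[0,1]\to[0,1]$ be continuous and supported in an interval $I$. Let $\Phi\ge0$ be a continuous function of all coordinates other than $p_0$. Condition (U) gives

$$
\int\varphi(p_0)\,\Phi\,d\mu_n\le\omega(|I|)\int\Phi\,d\mu_n ,
$$

and this inequality passes to $\mu$. Thus, under $\mu$, the conditional expectation of $\varphi(p_0)$ given the other coordinates is at most $\omega(|I|)$ almost surely.

Use a countable family of such functions $\varphi$, chosen so that every point lies in $\{\varphi=1\}$ for members with arbitrarily short support. It follows that the conditional law of $p_0$ is atomless. Proposition 2 applies to $\mu$ and contradicts (16). ∎

Consider *$m$-step MPC*; see, for example, [19]. At times $0,m,2m,\dots$, the controller computes an optimal solution of (OCP) from the current state, on a horizon of at least $m$ slots, and applies its first $m$ controls. We assume that these solutions exist and that the forecasts are exact.

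**Corollary 2 (Closed-loop guarantee).** Let Assumptions 1 and 2 hold. On $[0,N)$, with $h=0$, the regret of $m$-step MPC is at most $C_0\lceil N/m\rceil$. For every $\varepsilon>0$ and all sufficiently large $m$, its purchases satisfy

$$
\sum_{k=0}^{N-1}|y_k-\bar y_k|\le Z_N',\qquad\limsup_{N\to\infty}\frac{\mathbb EZ_N'}{N}\le2\varepsilon,
$$

for random variables $Z_N'$ that do not depend on the initial state. □

*Proof.* Apply Lemma 1(iii) to each implemented piece and sum. Then use (15) with $Z_N'=Z_N+C_\varepsilon C_0\lceil N/m\rceil$ and $m\ge C_\varepsilon C_0/\varepsilon$. ∎

The regret bound is elementary. The tracking statement is what uses the price condition.

### C. An explicit bound

The preceding proofs use compactness and give no rate. For independent prices with regular densities, a different argument gives a slow but explicit one. A rate in $\log\log N$ also appears for the spatial averages in [14].

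**Theorem 3 (Dimension-free rate).** Let Assumption 1 hold and let $(\theta_k)$ be deterministic. Let the prices be independent, with densities whose total variation on $\mathbb R$ is at most $\nu$. For $N\ge3$, there is a random variable $S_N$ such that any two optimal trajectories on intervals containing $[0,N)$ satisfy

$$
\sum_{k=0}^{N-1}(y_k-y_k')^2\le S_N,\qquad\mathbb ES_N\le\frac{CN}{\log\log N}.
$$

The constant $C$ depends only on $\nu C_0$. □

*Proof. Step 1: A subadditive quantity.* For an interval $J$ of slots and $v\in[0,1]^J$, take the infimum of $\sum_{k\in J}g(\theta_k,x_k,w_k)$ over all trajectories on $J$ with purchases $v$. Let $F_J$ be the lower semicontinuous envelope of this function.

Let $\mathcal Y_I$ be the set of $v\in[0,1]^I$ such that

$$
F_J(v_J)+p_J^\top v_J\le\min_{v'}\{F_J(v')+p_J^\top v'\}+C_0\quad\text{for every subinterval }J\subset I.
$$

By Lemma 1(iii), $\mathcal Y_I$ contains the purchases on $I$ of all optimal trajectories on intervals containing $I$. Let $S_I\le|I|$ be its squared Euclidean diameter, with $S_I=0$ if it is empty, and put $S_N=S_{[0,N)}$.

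The variable $S_I$ is an upper semicontinuous function of $p_I$. It is subadditive under partitions of $I$, because restriction maps $\mathcal Y_I$ into $\mathcal Y_J$.

*Step 2: A small diameter has positive probability.* Fix $\gamma\in(0,1]$, and put

$$
c=128\nu C_0+1,\qquad\pi_0=e^{-c/\gamma},\qquad m=\lceil4c\gamma^{-3}\rceil .
$$

For $|I|\ge m$, apply Lemma 3 of the Appendix to $F_I$ with $\eta=16C_0/(\gamma|I|)$. Here $4\eta\nu\le1/2$, so $(1-4\eta\nu)^{|I|}\ge e^{-8\eta\nu|I|}\ge\pi_0$. On the event of that lemma, $\mathcal Y_I$ lies in a ball of squared radius $C_0/\eta$. Hence

$$
\mathbb P\big(S_I\le\gamma|I|/4\big)\ge\pi_0. \tag{17}
$$

*Step 3: Iteration over scales.* Let $\sigma_j=\sup_{|I|=m^j}\mathbb ES_I/|I|$. Split an interval $I$ of length $m^{j+1}$ into $m$ equal parts, and let $\Sigma\ge S_I$ be the sum of their squared diameters. The summands are independent and lie in $[0,m^j]$.

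If $\mathbb E\Sigma<\gamma|I|$, then $\mathbb ES_I<\gamma|I|$. Otherwise, Hoeffding's inequality gives

$$
\mathbb P\big(\Sigma\le\gamma|I|/2\big)\le e^{-m\gamma^2/2}\le\pi_0^2\le\pi_0/2 .
$$

Together with (17), this shows that $\Sigma-S_I\ge\gamma|I|/4$ with probability at least $\pi_0/2$. In both cases,

$$
\sigma_{j+1}\le\max\{\gamma,\ \sigma_j-\pi_0\gamma/8\}.
$$

Since $\sigma_0\le1$, we have $\sigma_{j_*}\le\gamma$ for $j_*=\lceil8/(\pi_0\gamma)\rceil$. Subadditivity then gives $\mathbb ES_N\le2\gamma N$ for all $N\ge m^{j_*}/\gamma$.

Finally, $\log\log(m^{j_*}/\gamma)\le C'/\gamma$, where $C'$ depends only on $c$. Take $\gamma=C'/\log\log N$. If this exceeds one, use $S_N\le N$ instead. ∎

## IV. Examples

The following time-invariant instances of (3) satisfy Assumption 1. They mark the limits of the results in this class, and are not derived from (1).

**Example 1 (Joint densities are not enough).** Let $X=\mathcal W=\{0,1\}$, $f=y=w$, $g=2|w-x|-w/2$ and $h=0$. Take $p_k=(1+\xi_{k+1}-\xi_k)/2$, with $\xi_k$ i.i.d. uniform on $[0,1]$. These prices are stationary, and every finite family of them has a joint density.

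Apart from switching costs, each run of slots with $w=1$ costs between $-1/2$ and $1/2$, because the sum telescopes. A trajectory with $j\ge1$ switches has at most $j$ such runs, so it costs at least $3j/2$. Never switching costs at most $1/2$ and is therefore optimal. The purchases from $x_0=0$ and $x_0=1$ differ by one in every slot, so there is no turnpike. Conditioning on only finitely many other prices in (S) would thus not suffice. □

**Example 2 (The state need not have a turnpike).** Let $x\in\{0,1\}$ indicate which of two identical units is in service. Take $w=(v,\zeta)\in\{0,1\}^2$, $f=v$, $y=\zeta$, $g=|v-x|-\zeta/2$ and $h=0$. Under (S), the turnpike buys exactly when $p_k<1/2$. The optimal state keeps its initial value forever. □

**Example 3 (The order $o(N)$ is optimal).** Let $X=[0,1]$ and $w=(v,\zeta)\in[0,1]\times\{0,1\}$, and set

$$
f=v,\qquad y=\zeta,\qquad g=\zeta(v-x)^2+(1-\zeta)|v-x|,\qquad h(x)=1-x .
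$$

From $x_0=1$, buying nothing is optimal.

Now let $x_0=0$, and suppose that at least $m\ge5$ of the $N$ prices are at most $m^{-2}$. Buying in $m$ such slots, and moving by $1/m$ in each, costs at most $2/m<1/2$.

An optimal trajectory must therefore cover a distance of at least $1/2$ in slots with $\zeta=1$. Otherwise, its other slots and its terminal cost would together cost more than $1/2$. If it buys in $m'$ slots, the Cauchy–Schwarz inequality bounds its cost below by $1/(4m')$. Hence $m'\ge m/8$.

For i.i.d. uniform prices, we can take $m=\lfloor(N/2)^{1/3}\rfloor$ with probability tending to one. Two optimal purchase profiles then differ by one in at least a constant times $N^{1/3}$ slots. So the horizon-independent bound of [1, Def. 3] fails for every reference profile.

More generally, let $\varepsilon_N\downarrow0$ with $N\varepsilon_N\to\infty$. Choose i.i.d. atomless prices with $\mathbb P(p_0\le N^{-2})\ge20\varepsilon_N$ for large $N$. With probability tending to one, we can take $m=\lceil8\varepsilon_NN\rceil$. The two profiles then differ in at least $\varepsilon_NN$ slots. Thus no universal rate can replace $o(N)$ in Theorem 1. □

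## V. Conclusions and Outlook

For contracting systems with compact state space and Lipschitz costs, one conditionally atomless price gives the purchased quantity a unique time-varying turnpike under stationary data. Under a uniform price condition, an averaged version holds for arbitrary data and yields a closed-loop guarantee for multi-step MPC. The results cover DHNs with controlled mass flows and switched producers, without a dissipativity assumption.

We have not treated hard temperature constraints, forecast errors or one-step MPC. For independent prices with regular densities, the worst-case order of $\mathbb E\sum_k(y_k-y_k')^2$ lies between $N^{1/3}$ and $N/\log\log N$, and determining it remains open.

## Appendix

**Lemma 2.** The model (1)–(2) satisfies Assumption 1. □

*Proof.* Let $\kappa=\min_i\kappa_i$. For any measurable admissible flows, the system matrix in (1) has nonnegative off-diagonal entries and row sums at most $-\kappa$. Its transition matrix over a time span $\tau$ is therefore nonnegative, with row sums at most $e^{-\kappa\tau}$.

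Use the maximum norm, and let $X$ be a closed ball about the origin of radius at least $\kappa^{-1}\sup\|Bu+Ed\|_\infty$. By variation of constants, $X$ is invariant and $\rho=e^{-\kappa}$. Within a slot, the solution is Lipschitz in the initial state and in $d\in L^1$, uniformly in the control.

Equip the slot data $(d,r)$ with the $L^1$ metric. Then $\Theta$ is Polish, and the integrals $g$ and $y$ of $c_0$ and $c_1$ have the required properties after the normalization in Section II-A. ∎

The next lemma is a weighted form of the Alexandrov–Bakelman–Pucci estimate. Its proof uses sliding paraboloids, as in [20].

**Lemma 3.** Let $F:[0,1]^N\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and not identically infinite. Let $p_1,\dots,p_N$ be independent, with densities $\varrho_k$ of total variation at most $\nu$. If $0<4\eta\nu<1$, then with probability at least $(1-4\eta\nu)^N$ there is $v^*\in[0,1]^N$ such that

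$$
F(v)+p^\top v\ge F(v^*)+p^\top v^*+\eta\|v-v^*\|_2^2\quad\text{for all }v\in[0,1]^N. \qquad\square
$$

*Proof.* For $z\in\mathbb R^N$, let $v^*$ be any minimizer of $F(v)+z^\top v-\eta\|v\|_2^2$, and put $p=z-2\eta v^*$. Expanding the square shows that $p$ and $v^*$ satisfy the asserted inequality. The set $\mathcal G$ of vectors $p$ obtained in this way is closed.

For two such choices, minimality gives $(z-\tilde z)^\top(v^*-\tilde v^*)\le0$, and hence $\|z-\tilde z\|_2\le\|p-\tilde p\|_2$. Thus $p\mapsto z$ is a well-defined $1$-Lipschitz map from $\mathcal G$ onto $\mathbb R^N$. Such a map does not increase Lebesgue measure.

Take the densities right-continuous, and define

$$
\underline\varrho_k(t)=\big(\varrho_k(t)-|D\varrho_k|([t-2\eta,t+2\eta])\big)_+ .
$$

Then $\int\underline\varrho_k\ge1-4\eta\nu$. Since $|p_k-z_k|\le2\eta$, we also have $\prod_k\varrho_k(p_k)\ge\prod_k\underline\varrho_k(z_k)$.

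For each $t>0$, the image of $\mathcal G\cap\{\prod_k\varrho_k>t\}$ therefore contains $\{\prod_k\underline\varrho_k>t\}$. Comparing the measures of these two sets and integrating over $t$ gives $\mathbb P(p\in\mathcal G)\ge(1-4\eta\nu)^N$. ∎

## References

[1] M. Rose, H. Gernandt, T. Faulwasser, and J. Schiffer, "Exact time-varying turnpikes for dynamic operation of district heating networks," arXiv:2506.21239, 2025.

[2] R. Krug, V. Mehrmann, and M. Schmidt, "Nonlinear optimization of district heating networks," *Optim. Eng.*, vol. 22, 2021.

[3] T. Faulwasser and L. Grüne, "Turnpike properties in optimal control: An overview of discrete-time and continuous-time results," in *Handbook of Numerical Analysis*, vol. 23, 2022.

[4] E. Trélat and E. Zuazua, "Turnpike in optimal control and beyond: a survey," arXiv:2503.20342, 2025.

[5] L. Grüne, S. Pirkelmann, and M. Stieler, "Strict dissipativity implies turnpike behavior for time-varying discrete time optimal control problems," in *Control Systems and Mathematical Methods in Economics*. Springer, 2018.

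[6] L. Grüne and S. Pirkelmann, "Economic model predictive control for time-varying system: Performance and stability results," *Optim. Control Appl. Methods*, vol. 41, 2020.

[7] A. Azzam, L. Schwenkel, L. Scheurer, P. Häbig, and K. Hufendiek, "Grid-compatible flexibility from multi-energy systems via cyclic-terminal economic MPC with hybrid thermal-electrical dynamics," arXiv:2608.07273, 2026.

[8] A. J. Zaslavski, *Turnpike Properties in the Calculus of Variations and Optimal Control*. Springer, 2006.

[9] W. E, K. Khanin, A. Mazel, and Ya. Sinai, "Invariant measures for Burgers equation with stochastic forcing," *Ann. of Math.*, vol. 151, 2000.

[10] R. Iturriaga and K. Khanin, "Burgers turbulence and random Lagrangian systems," *Comm. Math. Phys.*, vol. 232, 2003.

[11] R. Iturriaga, K. Khanin, and K. Zhang, "Exponential convergence of solutions for random Hamilton–Jacobi equations," arXiv:1703.10218, 2017.

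[12] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions," *Comm. Math. Phys.*, vol. 130, 1990.

[13] N. Dirr and E. Orlandi, "Unique minimizer for a random functional with double-well potential in dimension 1 and 2," arXiv:1003.4503, 2010.

[14] P. Dario, M. Harel, and R. Peled, "Quantitative disorder effects in low-dimensional spin systems," arXiv:2101.01711, 2021.

[15] J. Mairesse, "Products of irreducible random matrices in the (max,+) algebra," *Adv. Appl. Probab.*, vol. 29, 1997.

[16] R. J. Koch and A. D. Wallace, "Stability in semigroups," *Duke Math. J.*, vol. 24, 1957.

[17] G. Högnäs and A. Mukherjea, *Probability Measures on Semigroups*, 2nd ed. Springer, 2011.

[18] A. Fathi, *Weak KAM Theorem in Lagrangian Dynamics*, lecture notes, 2008.

[19] M. A. Müller and L. Grüne, "Economic model predictive control without terminal constraints for optimal periodic behavior," *Automatica*, vol. 70, 2016.

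[20] O. Savin, "Small perturbation solutions for elliptic equations," *Comm. Partial Differential Equations*, vol. 32, 2007.
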